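# The Price of False Clicks: Sample Complexity of Correcting Trust Bias When Satisfied Users Leave

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine corrections remove trust bias from click logs, and cascade propensities remove the bias caused by users who leave once they are satisfied. We determine what it costs to remove both, for two classes of users. The task is to order two rankers whose quality differs by at least $\delta$. We assume independent sessions, a deterministic logging ranker, a known user model, and binary relevances that may be arbitrarily correlated within a session. Our rates hold for parameters bounded away from degenerate values and for $\delta$ below a constant.

For cascading users, the number of sessions that is necessary and sufficient scales as $(2+B/s)^{\Theta(s)}/\delta^2$, times the usual position-bias factor. Here $s$ bounds the number of relevant items above the last rank, and $B$ is the expected number of false clicks in a complete scan. At one critical satisfaction probability, no amount of data suffices. For users who decide whether to continue after a page of $n$ results, we prove a lower bound of $\exp(\Omega(n^{1/3}\log^{2/3}(1/\delta)))$ for $\delta\ge e^{-n}$. It holds although every examination probability is bounded below and either bias alone costs only $O(1/\delta^2)$. We match this bound for geometric satisfaction up to the critical probability. The lower bounds hold for all methods, and the upper bounds come from explicit extensions of the affine estimator.

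## 1 Introduction

Counterfactual learning to rank (CLTR) has advanced one bias at a time. Inverse propensity scoring (IPS) corrects for position bias [9]. Trust bias makes users click on non-relevant items [1]. Vardasbi, Oosterhuis and de Rijke [15] proved that IPS cannot remove it, and introduced an affine estimator that can. They proposed to combine their correction with those for other biases, and this succeeded for item-selection bias [12].

A natural next candidate is satisfaction: users leave once they have found what they need [4, 5]. Without false clicks this is easy to handle. A click then certifies relevance, so the log reveals how likely the user was to continue [14]. Under trust bias a click certifies nothing. The examination probability of an item becomes a function of the *hidden* relevance of the items above it.

We show that this interaction is an obstacle for every method, and we quantify it. Throughout, relevance is binary and may be correlated within a session, sessions are independent, and the user model is known. Logging is deterministic unless stated otherwise. The rates below require the regularity conditions of Section 3 and a margin $\delta$ below a constant.

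Our contributions are the following.

1. **The sample complexity for cascading users** (Theorems 1 and 5). With a constant false-click rate, a fixed bound $s$ on the number of relevant items, and small $\delta$, trust bias multiplies the cost on a list of length $K$ by $\Theta(K^s)$. An explicit unbiased estimator attains this rate.
2. **A critical satisfaction probability** at which rankers cannot be compared even with unlimited data (Theorem 2).
3. **A superpolynomial barrier with bounded propensities** (Theorems 3 and 6). For page-turning users, two biases that each cost $O(1/\delta^2)$ together cost $\exp(\Omega(n^{1/3}\log^{2/3}(1/\delta)))$ when $\delta\ge e^{-n}$. The exponent is optimal for geometric satisfaction up to the critical probability.
4. **A limit on local randomization** (Corollary 1). When all ranks have the same parameters, the lower bound for cascading users persists under every adaptive policy that moves items by only a few ranks.

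The main notation is listed in Table 1.

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $K$ | number of displayed items |
| $R_k,\ c_k$ | relevance of, and click on, the item logged at rank $k$ |
| $\alpha_k,\beta_k$ | affine click parameters, with $\zeta_k=\alpha_k+\beta_k$ |
| $Q_k(c\mid R)$ | probability of making clicks $c$ above rank $k$ and reaching rank $k$ |
| $N^*(\delta)$ | number of sessions needed to compare rankers at margin $\delta$ |
| $b$ | regularity constant in $(0,1/2]$ |
| $a,\ A$ | small and large positive constants that depend only on $b$ and may change between uses |

## 2 Background and Related Work

### 2.1 Learning to rank

A session consists of an observed request $q$ and a hidden relevance vector $R\in\{0,1\}^K$. Sessions are drawn independently from one unknown distribution. A production ranker displays the items $d_1,\dots,d_K$, and $R_k$ is the relevance of $d_k$. The quality of a ranker $f$ is

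$$\Delta(f)=\mathbb E\sum_{k=1}^K R_k\,\lambda(d_k\mid q,f),\qquad \lambda\ge0,\quad \sum_k\lambda(d_k\mid q,f)\le1 .$$

This covers precision and rescaled DCG. We do not assume that the $R_k$ are independent given $q$. Dependence arises when rare queries share their features, or when one query serves several intents.

### 2.2 Counterfactual learning to rank

In the trust bias model [1, 15], the click probability at rank $k$ is

$$\alpha_kR_k+\beta_k. \tag{1}$$

Thus $\beta_k$ is the false-click rate. The affine estimator [15] replaces $R_k$ by $(c_k-\beta_k)/\alpha_k$. Cascade behavior has been treated separately, with propensities that depend on the results or clicks above an item [3, 14].

The closest negative result is due to Oosterhuis [11]. He shows that estimators which average a transformation of each item's own click can be unbiased only for affine click behavior. Like the impossibility theorem of [15], this concerns one family of estimators and leaves open what other methods can achieve. Lower bounds against all methods are known for off-policy evaluation in specially constructed partially observed processes, for example [8].

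### 2.3 Population recovery

Our techniques build on noisy population recovery, where the probability of a given $n$-bit string is estimated from samples whose bits are flipped at random. Polyanskiy, Suresh and Wu [13] and De, O'Donnell and Servedio [7] established the rate $\exp(\Theta(n^{1/3}\log^{2/3}(1/\delta)))$ for that problem. From this literature we take the duality between weights and pairs of hard distributions [10, 13], and analytic continuation from a short arc [2, 7, 13].

Two features are specific to our problem. The clicks both obscure relevance and determine who continues, so noise and selection are coupled. In addition, the noise varies with the rank, which prevents a direct reduction to click counts.

## 3 Trust Bias and Satisfaction

The user moves down the list until she leaves. If she reaches rank $k$, she clicks with probability (1), conditionally on $R$ and everything that happened earlier. Unreached items are not clicked. A user who never leaves follows the affine model of [15].

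### 3.1 Cascading users

Let $K=n+1$. A *cascading user* decides whether to continue from the current item and click alone. Given that she reaches rank $j\le n$ and $R_j=r$, let $g_j(c\mid r)$ be the probability that $c_j=c$ and she continues. Write $\rho_j(r)=g_j(0\mid r)+g_j(1\mid r)$, assume it is positive, and define

$$t_j=\frac{\rho_j(0)}{\rho_j(1)}-1,\qquad \frac{g_j(1\mid r)}{\rho_j(r)}=\alpha'_jr+\beta'_j,\qquad \theta_k=\prod_{j<k}\rho_j(0),\qquad B=\sum_{j\le n}\beta'_j .$$

If the first $n$ items are non-relevant, $\theta_K$ is the probability of scanning them all, and $B$ is the expected number of clicks on them in such a scan. By construction,

$$Q_k(c\mid R)=\theta_k\prod_{j<k}(1+t_jR_j)^{-1}\,P'(c\mid R), \tag{2}$$

where under $P'$ the clicks are independent with means $\alpha'_jR_j+\beta'_j$.

The user is *regular* if $\alpha_k\ge b$ for all $k$, and for all $j\le n$,

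$$b\le t_j\le 1/b,\qquad |\alpha'_j|\ge b,\qquad \beta'_j\le1-b .$$

We fix an integer $1\le s\le n$ and call $R$ *admissible* if at most $s$ of its first $n$ entries equal one.

Cascading users include the binary-relevance forms of the dependent click, dynamic Bayesian network (DBN) and click chain models [5], with trust bias added. Our running example is the *DBN user*. She leaves with probability $\sigma_j\in(0,1)$ after clicking a relevant item, and otherwise continues. For her, $\theta_K=1$, $\beta'_j=\beta_j$, and

$$t_j=\frac{\sigma_j\zeta_j}{1-\sigma_j\zeta_j},\qquad \alpha'_j=\frac{\alpha_j(1-\sigma_j/\sigma_j^*)}{1-\sigma_j\zeta_j},\qquad\text{where}\quad \sigma^*_j=\frac{\alpha_j}{\zeta_j(1-\beta_j)}. \tag{3}$$

We call $\sigma_j^*$ the *critical satisfaction probability*.

### 3.2 Page-turning users

Let $K>n$. A *page-turning user* reaches all of the first $n$ ranks and finds $m=\sum_{j\le n}c_jR_j$ relevant items there. She opens the second page with probability $S(m)$, and if she does, she reaches all remaining ranks. Every $R$ is admissible.

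The user is *regular* if $\alpha_k\ge b$ for all $k$, $\beta_j\ge b$ for $j\le n$, and for some $\theta\in[b,1-b]$,

$$S(0)=1,\qquad 0\le S(m)-\theta\le(1-b)^m\quad\text{for all } m .$$

Every rank is then reached with probability at least $\theta$. With suitable $b$, the condition covers users who need a fixed number of relevant items. It also covers the *geometric rule* $S(m)=\theta+(1-\theta)(1-\sigma)^m$ with $\sigma\ge b$.

## 4 The Limits of All Methods

We first show that the obvious combination of existing corrections is biased. We then bound what any method can do.

### 4.1 Combining existing corrections

For the DBN user, one could weight the click at rank $k$ by the inverse cascade propensity $W(c)=\prod_{j<k}(1-\sigma_jc_j)^{-1}$ and then apply the affine correction. This works if $\sum_cQ_k(c\mid R)W(c)=1$. However,

$$\sum_cQ_k(c\mid R)W(c)=\prod_{j<k:\,R_j=0}\Big(1+\frac{\beta_j\sigma_j}{1-\sigma_j}\Big).$$

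The right side equals one when there are no false clicks. Otherwise it depends on $R$, so no rescaling repairs it.

### 4.2 Comparing two rankers

As in [15], we only ask a method to order rankers correctly.

**Definition 1.** For a given user, $N^*(\delta)$ is the least $N$ with the following property. For all $\lambda,f,f'$, some test based on $N$ sessions selects the better ranker with probability at least $3/4$, under every distribution of $(q,R)$ with admissible $R$ and $|\Delta(f)-\Delta(f')|\ge\delta$. The test may use the user model.

In the rest of this section, $R$ denotes the prefix $(R_1,\dots,R_n)$, which we also view as a subset of $\{1,\dots,n\}$. We put $Q=Q_{n+1}$ and write $\mathbf 1_R$ for the unit mass at $R$. For a signed measure $\nu$ on prefixes, let $Q\nu(c)=\sum_R\nu(R)Q(c\mid R)$.

**Lemma 1.** *Consider a cascading or page-turning user. Let $\nu$ be a signed measure on admissible prefixes with total mass $\delta$ and $\|\nu\|_1\le1/8$. Let $R^\circ$ be an admissible prefix. Then, with $0/0=0$,*

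$$N^*(\delta)\ge\frac1{4\|Q\nu\|_1},\qquad N^*(\delta)\ge\frac1{128\,\chi(\nu)},\qquad\text{where}\quad \chi(\nu)=\sum_c\frac{Q\nu(c)^2}{Q(c\mid R^\circ)} .$$

*Proof.* Keep $q$ constant, write $Y=R_{n+1}$, and make all later items non-relevant. Use precision at rank one, with $f$ placing $d_{n+1}$ first and $f'$ placing $d_1$ first. Then $\Delta(f)-\Delta(f')=\mathbb E[Y-R_1]$.

The measure $(|\nu|+\tfrac18\mathbf 1_{R^\circ})\otimes(\mathbf 1_0+\mathbf 1_1)$ on pairs $(R,Y)$ has mass at most $1/2$. Complete it to a probability distribution $\mu$ by adding mass at $(\emptyset,1)$ and $(\{1\},0)$. Since $Y-R_1=\pm1$ at these points, we can arrange that $\mathbb E_\mu[Y-R_1]=0$. Then

$$\mu_\pm=\mu\pm\nu\otimes(\mathbf 1_1-\mathbf 1_0)$$

are probability distributions with the same law of $R$, and $\Delta(f)-\Delta(f')=\pm\delta$ under them.

Tell the test everything the user does on the first $n$ ranks, and reveal $Y$ if she reaches rank $n+1$. It can simulate the log from this information. Outcomes in which she leaves earlier have equal probabilities under $\mu_\pm$. For each remaining outcome $(c,Y)$, the two probabilities differ by $2|Q\nu(c)|$ and sum to at least $Q(c\mid R^\circ)/4$.

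For one session, the total variation distance is therefore $2\|Q\nu\|_1$. The squared Hellinger distance satisfies

$$\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\sum\frac{(p_+-p_-)^2}{p_++p_-}\le32\chi(\nu).$$

Both quantities are subadditive over sessions. A successful test requires total variation at least $1/2$, and hence squared Hellinger distance at least $1/4$. ∎

**Lemma 2.** *If $\delta<1/8$ and $N=N^*(\delta)$ is finite, there is a function $W$ on $\{0,1\}^n$ with $|W|\le N$ such that $|\sum_cQ(c\mid R)W(c)-1|\le8\delta$ for all admissible $R$.*

*Proof.* By the minimax theorem,

$$\min_{|W|\le N}\max_R\Big|1-\sum_cQ(c\mid R)W(c)\Big|=\max_{\|\nu\|_1\le1}\Big(\sum_R\nu(R)-N\|Q\nu\|_1\Big).$$

If this exceeds $8\delta$, rescale a maximizer to have mass $\delta$. It then satisfies $\|\nu\|_1\le1/8$ and $\|Q\nu\|_1\le\delta/N$. Lemma 1 gives $N\ge2N$, a contradiction. ∎

### 4.3 Cascading users

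**Theorem 1.** *For every regular cascading user,*

$$N^*(\delta)\ge\frac{a\,(2+B/s)^{as}}{\theta_K\delta^2}\quad\text{if }\delta\le a,\qquad\qquad N^*(\delta)\ge\frac{a^s(1+B/s)^{s}}{\theta_K\delta^2}\quad\text{if }\delta\le a^s .$$

*Proof.* First take $|R^\circ|=s$ and $\nu=\delta\mathbf 1_{R^\circ}$. By (2), $\chi(\nu)\le\delta^2\theta_K(1+b)^{-s}$. This proves both claims when $B/s$ is at most a constant depending on $b$. We may therefore assume that $B/s$ is large, in particular at least $2/b$. From now on $R^\circ=\emptyset$.

*The construction.* Since $\beta'_j\le1\le B/(2s)$, we can greedily form $s$ disjoint groups of ranks whose $\beta'$-sums lie in $[B/(2s),B/s]$. Draw one rank independently from each group, with probability proportional to $\beta'_j$. Call the resulting set $J$. The inclusion probabilities $\pi_I=P(I\subseteq J)$ satisfy

$$\pi_I\le\prod_{j\in I}\frac{2s\beta'_j}{B},\qquad \sum_{|I|=k}\pi_I=\binom sk .$$

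Let $\partial_I=\sum_{R\subseteq I}(-1)^{|I\setminus R|}\mathbf 1_R$ and $T(R)=\prod_j(1+t_jR_j)$. For an integer $1\le d\le s$, define

$$\nu_d(R)=T(R)\sum_{|I|\ge d}\pi_I\,\partial_I(R).$$

This measure is supported on admissible prefixes. The factor $T$ cancels the product in (2), so, summing over sets with $\pi_I>0$,

$$Q\nu_d(c)=\theta_KP'(c\mid\emptyset)\sum_{|I|\ge d}\pi_I\prod_{j\in I}\frac{\alpha'_j(c_j-\beta'_j)}{\beta'_j(1-\beta'_j)} .$$

The products are orthogonal under $P'(\cdot\mid\emptyset)$, and the $j$th factor has second moment at most $1/(b\beta'_j)$. Hence

$$\chi(\nu_d)\le\theta_K\sum_{k\ge d}\binom sk\Big(\frac{2s}{bB}\Big)^k\le\theta_K\,2^s\Big(\frac{2s}{bB}\Big)^d. \tag{4}$$

*Small margins.* Take $d=s$. The mass of $\nu_s$ is $\mathbb E\prod_{j\in J}t_j\ge b^s$. Its norm is at most $\mathbb E\prod_{j\in J}(2+t_j)$, which is at most $(3/b)^s$ times its mass. After rescaling to mass $\delta\le(b/3)^s/8$, Lemma 1 and (4) give the second claim.

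*Constant margins.* Choose $\gamma\in(0,1)$, depending only on $b$, with $(3e/(b\gamma))^\gamma\le\sqrt{1+b}$. Take $d=\lceil\gamma s\rceil$. Since $\sum_{I\subseteq J}\partial_I=\mathbf 1_J$,

$$\nu_d=\mathbb E[T(J)\mathbf 1_J]-T\sum_{|I|<d}\pi_I\partial_I .$$

The first term is a positive measure of mass at least $(1+b)^s$. The second has norm at most

$$\sum_{k\le\gamma s}\binom sk(3/b)^k\le\Big(\frac{3e}{b\gamma}\Big)^{\gamma s}\le(1+b)^{s/2}.$$

Thus $\nu_d$ has mass at least $a$, and its norm is at most $A$ times its mass. Its rescaling $\nu$ to mass $\delta\le a$ meets the conditions of Lemma 1. For sufficiently large $B/s$, (4) gives $\chi(\nu)\le A\delta^2\theta_K(2+B/s)^{-\gamma s/2}$. This proves the first claim. ∎

Regularity excludes $\alpha'_j=0$. In that case the problem has no solution.

**Theorem 2.** *If a cascading user has $\alpha'_j=0$ and $t_j>0$ at some rank $j\le n$, then $N^*(\delta)=\infty$ for all $\delta\le t_j/(16+8t_j)$.*

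*Proof.* The measure $(1+t_j)\mathbf 1_{\{j\}}-\mathbf 1_\emptyset$ has mass $t_j$ and norm $2+t_j$. By (2), its image under $Q$ is zero. Rescale it and apply Lemma 1. ∎

For the DBN user this happens when $\sigma_j=\sigma_j^*$. That value lies in $(0,1)$ whenever $0<\beta_j<\zeta_j<1$. For example, one simulation in [15] has $\zeta_2=0.485$ and $\beta_2=0.1625$, which gives $\sigma_2^*\approx0.79$. At the critical value, satisfaction removes just enough true clicks that, among users who continue, a click says nothing about relevance.

**Corollary 1.** *Suppose a regular cascading user has the same parameters at all ranks, and $n-2w\ge s$. Allow any randomized, adaptive logging policy that keeps each item within $w$ ranks of its production position. Then Theorem 1 holds with $B$ and $\theta_K$ computed from the first $n-2w$ ranks.*

*Proof.* Apply the construction to $d_1,\dots,d_{n-2w}$, with $Y$ the relevance of $d_K$ and all other items non-relevant. Every permitted ranking displays these $n-2w$ items above $d_K$. Their order is immaterial because the parameters are equal. Any further items above $d_K$ multiply $Q\nu$ and $Q(\cdot\mid R^\circ)$ by the same sub-probability distribution, which cannot increase $\chi$.

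Conditionally on the past and the chosen ranking, each session thus has Hellinger affinity $\sum\sqrt{p_+p_-}\ge1-16\chi$. By induction, $N$ sessions have affinity at least $1-16N\chi$. This is the bound used in Lemma 1. ∎

### 4.4 Page-turning users

For cascading users the cost is polynomial in $B$ when $s$ is fixed. The next result is superpolynomial, although no examination probability is small.

**Theorem 3.** *For every regular page-turning user and $e^{-n}\le\delta\le a$,*

$$N^*(\delta)\ge\exp\!\big(a\,n^{1/3}\log^{2/3}(1/\delta)\big).$$

*Proof.* Assume that $N=N^*(\delta)$ is finite, and take $W$ from Lemma 2. Put

$$\varepsilon=8\delta,\qquad \ell=\log(1/\varepsilon),\qquad d=\lceil\log(N/\varepsilon)\rceil,\qquad r=\sqrt{bd/(50n)} .$$

Lemma 1 with $\nu=\delta\mathbf 1_\emptyset$ and $R^\circ=\emptyset$ gives $N\ge1/(128\delta^2)$, so $d\le2\log N$ for small $\delta$. It therefore suffices to prove $d\ge a\,n^{1/3}\ell^{2/3}$. Since $\ell\le n$, we may assume that $d/n$ is below any chosen constant depending on $b$. In particular, $r\le1/4$.

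*Step 1: bounded weights have locally low degree.* For $p\in\mathbb C^n$, define

$$u(p)=\sum_cW(c)\prod_j(\beta_j+\alpha_jp_j)^{c_j}(1-\beta_j-\alpha_jp_j)^{1-c_j}.$$

Let $\widehat W(I)$ be the coefficients of $W$ in the basis $\prod_{j\in I}(c_j-\beta_j)/\sqrt{\beta_j(1-\beta_j)}$. This basis is orthonormal for independent clicks with means $\beta_j$. Then $\sum_I\widehat W(I)^2\le N^2$ and

$$u(p)=\sum_I\widehat W(I)\prod_{j\in I}\frac{\alpha_jp_j}{\sqrt{\beta_j(1-\beta_j)}} .$$

We have $\alpha_j^2/(\beta_j(1-\beta_j))\le1/b$. If $\|p\|_\infty\le r$ and $k>d$, Cauchy–Schwarz bounds the degree-$k$ part by $N(d/50)^{k/2}/\sqrt{k!}\le N4^{-k}$. So the truncation $u_d$ to total degree $d$ satisfies

$$|u(p)-u_d(p)|\le\varepsilon\qquad\text{for }\|p\|_\infty\le r. \tag{5}$$

*Step 2: an inequality that relates $u$ to itself.* Draw the $R_j$ independently with means $p_j\in[0,1/4]$. Lemma 2 gives $|\mathbb E[W S(m)]-1|\le\varepsilon$, and $\mathbb E[W]=u(p)$. For complex $|\xi|\le1$, factorizing over the ranks gives

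$$\mathbb E[W\xi^m]=u(\varphi)\prod_jZ_j,\qquad Z_j=1-(1-\xi)\zeta_jp_j,\qquad \varphi_j=p_j\,\frac{\alpha_j-(1-\xi)\zeta_j(1-\beta_j)}{\alpha_jZ_j}.$$

Indeed, the outcomes $c_j=0$ and $c_j=1$ carry weights $1-\beta_j-\alpha_jp_j$ and $\beta_j+\alpha_jp_j-(1-\xi)\zeta_jp_j$. These sum to $Z_j$, and the second equals $Z_j(\beta_j+\alpha_j\varphi_j)$. Since $|Z_j|\ge1/2$, we have $|\varphi_j|\le6p_j/b$.

On the circle $|\xi|=1-b/2$, both $\prod_j|Z_j|$ and $\mathbb E|\xi|^m$ are at most $\exp(-b^2\sum_jp_j)$, because $\zeta_j\ge2b$. Cauchy's coefficient bound and the decay of $S(m)-\theta$ give

$$\big|\mathbb E[W(S(m)-\theta)]\big|\le\frac2b\max_{|\xi|=1-b/2}\big|\mathbb E[W\xi^m]\big| .$$

Define

$$D(t)=\max_{p\in[t,3t]^n}|\theta u(p)-1|,\qquad U(h)=\max_{z\in\mathbb C^n,\ \|z\|_\infty\le h}|u(z)| .$$

We have shown that, for $0\le t\le r/3$,

$$D(t)\le\varepsilon+\frac2b\,e^{-b^2nt}\min\{N,\ U(18t/b)\}. \tag{6}$$

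Since $S(0)=1$, we have $|u(0)-1|\le\varepsilon$, and so $D(0)\ge b/2>2\varepsilon$. Let $t_*$ be the largest $t\le r/3$ with $D(t)\ge2\varepsilon$. Continuity and the bound by $N$ in (6) give $0<t_*\le Ad/n$. Hence $t_*/r\le A\sqrt{d/n}$ is as small as we wish, and $D\le2\varepsilon$ on $[t_*,r/3]$.

*Step 3: extrapolation towards the origin.* We use Bernstein's growth inequality. A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded at $x\in\mathbb C$ by $\max_\pm|x\pm\sqrt{x^2-1}|^d$. Within distance $\eta\le1$ of an endpoint, this is at most $e^{3d\sqrt\eta}$.

Let $h=18t_*/b$, and fix $z\in\mathbb C^n$ with $\|z\|_\infty\le h$. Let $v_3$ be the all-ones vector, and put

$$v_1=v_3+\frac{\operatorname{Re}z}{2h},\qquad v_2=v_3+\frac{\operatorname{Im}z}{2h}.$$

All entries of these vectors lie in $[1/2,3/2]$. For $x\in[t_*,r/5]^3$, the point $\sum_ix_iv_i$ therefore lies in $[t,3t]^n$ with $t=\frac12\sum_ix_i\in[t_*,r/3]$. By (5), the polynomial $\theta u_d(\sum_ix_iv_i)-1$ is bounded by $3\varepsilon$ on this cube.

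The point $z$ corresponds to $x=(2h,\,2\mathrm ih,\,-2h-2\mathrm ih)$. Each coordinate is within $4h$ of the endpoint $t_*$, and the interval $[t_*,r/5]$ has length at least $r/10$. Apply Bernstein's inequality in each variable with $\eta=80h/r\le1$, and use (5) again. This gives

$$|\theta u(z)-1|\le4\varepsilon e^{X}\quad\text{for }\|z\|_\infty\le h,\qquad\text{where } X=9d\sqrt{80h/r}. \tag{7}$$

*Step 4: feeding the bound back.* At $z=0$, (7) gives $4\varepsilon e^X\ge b/2$. Thus $X\ge\ell/2$ for small $\varepsilon$, and

$$U(h)\le(1+4\varepsilon e^X)/\theta\le12\,\varepsilon e^X/b^2 .$$

Substituting into (6) at $t=t_*$ yields

$$2\varepsilon\le\varepsilon+24b^{-3}\varepsilon\,e^{X-b^2nt_*} .$$

For small $\varepsilon$ this implies $b^2nt_*\le2X$. By the definition of $X$,

$$X^2\le\frac{Ad^2t_*}{r}\le\frac{Ad^2X}{nr}.$$

Hence $\ell/2\le X\le Ad^{3/2}/\sqrt n$, which gives $d\ge a\,n^{1/3}\ell^{2/3}$. ∎

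All bounds in this section remain valid if the method is told where each user left and knows the joint law of the first $n$ relevances.

## 5 Weighted Affine Corrections

We now construct estimators that meet these bounds.

### 5.1 The estimator

The inverse propensity is hidden, but it can be estimated from the earlier clicks. Given functions $W_k$ of the clicks above rank $k$, define

$$\hat R_k=\frac{W_k(c_{<k})\,c_k-\beta_k}{\alpha_k},\qquad \hat\Delta(f)=\frac1N\sum_{i=1}^N\sum_k\hat R_{i,k}\,\lambda(d_{i,k}\mid q_i,f).$$

This estimator does not need to know where the user left. We call the weights *$(\varepsilon,V)$-valid*, with $V\ge1$, if for every $k$ and every admissible $R$,

$$\Big|\sum_cQ_k(c\mid R)W_k(c)-1\Big|\le\varepsilon,\qquad \sum_cQ_k(c\mid R)W_k(c)^2\le V .$$

The first condition is analogous to the bridge equation of proximal causal inference [6].

**Theorem 4.** *Suppose all $\alpha_k\ge b$ and the weights are $(\varepsilon,V)$-valid. Then the bias of $\hat\Delta(f)$ is at most $\varepsilon/b$. If $\varepsilon\le b\delta/4$, then $N^*(\delta)\le\lceil256V/(b\delta)^2\rceil$.*

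*Proof.* A click at rank $k$ implies that the rank was reached. Therefore

$$\mathbb E[W_kc_k\mid q,R]=(\alpha_kR_k+\beta_k)\sum_cQ_k(c\mid R)W_k(c),$$

which gives the bias bound. The conditional $L^2$ norm of $\hat R_k$ is at most $2\sqrt V/b$. So $\hat\Delta(f)-\hat\Delta(f')$ has bias at most $\delta/2$ and variance at most $16V/(b^2N)$. Chebyshev's inequality completes the proof. ∎

Taking medians over $O(\log|\mathcal F|)$ such batches selects, with probability at least $3/4$, a ranker within $\delta$ of the best in any finite class $\mathcal F$.

### 5.2 Weights for cascading users

Let $X_j=(c_j-\beta'_j)/\alpha'_j$, and define

$$W_k=\frac1{\theta_k}\sum_{J\subseteq\{1,\dots,k-1\},\ |J|\le s}\ \prod_{j\in J}t_jX_j . \tag{8}$$

The recursion for elementary symmetric polynomials computes all these weights in $O(Ks)$ operations per session.

**Theorem 5.** *For every regular cascading user, the weights (8) give an unbiased estimator on admissible relevance vectors. For all $\delta\le1$,*

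$$N^*(\delta)\le\frac{A^s(1+B/s)^s}{\theta_K\delta^2}.$$

*Proof.* Under $P'(\cdot\mid R)$ the $X_j$ are independent with means $R_j$. Only sets $J$ of relevant ranks contribute to the mean of (8), and all such sets have size at most $s$. The mean is therefore $\theta_k^{-1}\prod_{j<k}(1+t_jR_j)$. By (2), the first validity condition holds with $\varepsilon=0$.

For the second moment, group the terms of $\theta_kW_k$ by the set $I$ of non-relevant ranks in $J$. Different groups are orthogonal. Each group is $\prod_{j\in I}t_jX_j$ times a factor bounded by $(1+b^{-2})^s$. For non-relevant $j$, the second moment of $t_jX_j$ is at most $\beta'_j/b^4$. Using (2) again,

$$\sum_cQ_k(c\mid R)W_k(c)^2\le\frac{A^s}{\theta_k}\sum_{|I|\le s}\prod_{j\in I}\beta'_j .$$

With $x=s/(s+B)$, the last sum is at most $x^{-s}\prod_j(1+x\beta'_j)\le e^s(1+B/s)^s$. Since $\theta_k\ge\theta_K$, Theorem 4 applies. ∎

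Theorems 1 and 5 agree up to a factor $A^s$ when $\delta\le a^s$. For a regular DBN user with constant false-click rate and fixed $s$, they give $N^*(\delta)=\Theta(K^s/\delta^2)$ in that range. Without false clicks they give $\Theta(1/\delta^2)$.

### 5.3 Weights for page-turning users

We first estimate products of relevance terms, using Carleman's formula for recovering an analytic function from an arc.

**Lemma 3.** *Let $c_1,\dots,c_n$ be independent with means (1), where $\alpha_j\ge b$. For $x\in[0,1]^n$ and $\eta,\psi\in(0,1]$, there is a real function $W_x(c)$ such that for every $R$,*

$$\Big|\mathbb E[W_x\mid R]-\prod_j(1-x_jR_j)\Big|\le\eta,\qquad \mathbb E[W_x^2\mid R]^{1/2}\le\eta^{-\pi/\psi}e^{n\psi^2/(8b^2)} .$$

*Proof.* The polynomial $F(z)=\prod_j(1+(z-1)x_jR_j)$ is bounded by one on the unit disc, and our target is $F(0)$. Replacing each $R_j$ by $(c_j-\beta_j)/\alpha_j$ gives an unbiased estimator $\hat F(z)$. For $|\omega|\le\psi$, independence gives

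$$\mathbb E\big[|\hat F(e^{\mathrm i\omega})|^2\mid R\big]\le\big(1+\psi^2/(4b^2)\big)^n.$$

Let $G$ be the outer function on the disc whose boundary modulus is $\eta^{-(\pi-\psi)/\psi}$ on the arc $|\omega|\le\psi$ and $\eta$ elsewhere. The mean of $\log|G|$ on the circle is zero, so we may take $G(0)=1$. Define

$$W_x=\operatorname{Re}\frac1{2\pi}\int_{-\psi}^{\psi}\hat F(e^{\mathrm i\omega})G(e^{\mathrm i\omega})\,d\omega .$$

The mean of $FG$ over the whole circle is $F(0)$, and the omitted part contributes at most $\eta$. Minkowski's inequality gives the second bound. ∎

**Theorem 6.** *Consider a regular page-turning user who follows the geometric rule, with $\sigma\le\sigma_j^*$ for all $j\le n$. For $e^{-n}\le\delta\le a$,*

$$\log N^*(\delta)=\Theta\big(n^{1/3}\log^{2/3}(1/\delta)\big),$$

*with constants that depend only on $b$.*

*Proof.* Theorem 3 is the lower bound. For the upper bound, use weight one on the first page and a common weight $W(c_{\le n})$ on the second. Write $u(R)=\mathbb E[W\mid R]$, and put

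$$\tau_j=\sigma\zeta_j,\qquad \kappa_j=1-\sigma/\sigma_j^*\in[0,1],\qquad y_j=\frac{\alpha_j}{1-\beta_j}\in(0,1].$$

Then $(1-\kappa_j)y_j=\tau_j$. Let $L_j$ act on the $j$th relevance coordinate by

$$(L_jv)(0)=v(0),\qquad (L_jv)(1)=(1-\tau_j-\kappa_j)\,v(0)+\kappa_jv(1).$$

If $v(r)=\mathbb E[w(c_j)\mid R_j=r]$, substitution gives $(L_jv)(1)=(1-\zeta_j)w(0)+\zeta_j(1-\sigma)w(1)$. Hence, with $L=\bigotimes_jL_j$, we have $\mathbb E[W(1-\sigma)^m\mid R]=Lu(R)$, and

$$\sum_cQ_{n+1}(c\mid R)W(c)=\theta u(R)+(1-\theta)Lu(R). \tag{9}$$

The coefficients of $L_j$ are nonnegative and sum to at most one. So the operator in (9) does not increase the supremum norm.

*Approximately inverting (9).* The functions $1-y_jR_j$ and $R_j$ are eigenfunctions of $L_j$, with eigenvalues $1$ and $\kappa_j$. It follows that

$$(L^i1)(R)=\prod_j\big(1-y_j(1-\kappa_j^i)R_j\big)=\mathbb E[\Lambda_R^i]. \tag{10}$$

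Here $\Lambda_R\in[0,1]$ is a product of independent factors over the relevant ranks. The $j$th factor equals $\kappa_j$ with probability $y_j$, and $1$ otherwise.

Let $\varepsilon=b\delta/4$ and $M=\lceil\log(2/\varepsilon)/\theta\rceil$. Define

$$H(z)=\sum_{i<M}(1-\theta)^i(1-z)^i,\qquad u^*=H(L)1 .$$

Then $(\theta+(1-\theta)z)H(z)=1-((1-\theta)(1-z))^M$. Together with (10), this shows

$$|\theta u^*+(1-\theta)Lu^*-1|\le(1-\theta)^M\le\varepsilon/2 .$$

*Estimating the solution.* By (10), $u^*$ is a linear combination of the products in Lemma 3. Its coefficients have absolute sum at most $2^M$. Let $W$ be the same combination of the estimators $W_x$, with

$$\eta=\varepsilon2^{-M-1},\qquad \psi=(\ell/n)^{1/3},\qquad \ell=\log(1/\delta).$$

Then $|u-u^*|\le\varepsilon/2$, so (9) is within $\varepsilon$ of one. Both $M$ and $\log(1/\eta)$ are at most $A\ell$. Since $S\le1$, the weights are $(\varepsilon,V)$-valid with

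$$\log V\le A(\ell+\ell/\psi+n\psi^2)\le A\,n^{1/3}\ell^{2/3}.$$

Theorem 4 completes the proof. ∎

### 5.4 Relation with IPS and affine corrections

If users never leave, $W_k=1$ is valid, and our estimator is the affine estimator of [15]. If a page-turning user makes no false clicks, then $m$ is the observed number of clicks on the first page. The IPS weight $1/S(m)$ is then $(0,1/\theta)$-valid. In both cases Theorem 4 gives $N^*(\delta)=O(1/\delta^2)$, independently of $n$. The cost in Theorem 3 thus comes entirely from the interaction of the two biases.

Long-range interventions remove that cost. Suppose each session displays a uniformly random item at rank one. The affine correction at that rank, weighted by $K$, is unbiased and compares two rankers from $O(K/\delta^2)$ sessions. In the setting of Corollary 1, with a constant false-click rate, fixed $s\ge2$ and small $\delta$, a DBN user thus requires $\Omega(K^s/\delta^2)$ sessions under policies with $w\le K/4$. One promotion per session reduces this to $O(K/\delta^2)$.

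## 6 Conclusion

Knowing the user model and having large examination probabilities do not make unbiased learning to rank efficient. Once users make false clicks, their decisions to leave depend on information that the log no longer shows. For regular cascading users, we determined the resulting cost in terms of the number of false clicks and the number of relevant items. For regular page-turning users the cost is superpolynomial in the page length. Weighted affine corrections attain the first rate, and attain the second for geometric satisfaction up to the critical probability.

These results are worst-case, their constants are not optimized, and we report no experiments. The lower bounds use correlated relevances, one session per relevance vector, and users whose later behavior reveals nothing further about earlier items. They need not hold when a query with fixed relevances is repeated many times. The upper bounds require known user parameters. We have not proved a matching upper bound for general page-turning rules, nor determined the best logging policy between local swaps and promotion to the top.
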